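\documentclass[abstract,10pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\newcommand{\Q}{\mathsf{Q}}
\newcommand{\TQ}{\mathsf{TQ}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\sym}[2]{\langle #1\,{:}\,#2\rangle}

\begin{document}
\title{Necessary and Sufficient Conditions for the Averaging of Random Vibrations in Mechanical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which fast vibrations can be averaged in a given affine connection system. The input is an arbitrary continuous path. We call the system definite if no nonzero positive semidefinite combination of the symmetric products of its control vector fields vanishes identically. For a definite system with $m$ inputs, we show that the configurations of at most $m(m+1)/2$ suitably placed solutions converge on some time interval if and only if the input has finite mean power and both the input and the induced symmetric product force have time averages. On short intervals, the configuration error at two frequencies is then bounded above and below by the same explicit functional of the input. For ergodic inputs, finite variance is sufficient for averaging, and it is necessary exactly for the definite systems. For stationary ergodic inputs of finite variance, exponential stability of the averaged system carries over almost surely, for all times, if the control vector fields vanish at the equilibrium. We apply the results to a pendulum under heavy-tailed vibrations.
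\end{abstract}

\section{Introduction}\label{sec:1}
Strong and fast oscillatory forces can change the behavior of a mechanical system completely, as the inverted pendulum with a vibrating pivot shows. Bullo \cite{Bullo} explained this effect for affine connection systems with periodic inputs: at high frequency, the motion is close to that of an averaged system whose additional forces are symmetric products of the control vector fields. Suttner and Ebenbauer \cite{SE} recently extended this principle to random inputs. Their main result, \cite[Theorem~2]{SE}, concerns bounded, centered, ergodic semimartingales that start at zero. It gives almost sure convergence on finite intervals, without a rate, and a stability estimate up to a time that tends to infinity with the frequency.

Sufficient conditions for averaging have a long history \cite{BM}, \cite{Khasminskii}, \cite{LKbook}. Under mixing assumptions, the error obeys a central limit theorem \cite{Khasminskii} and, in certain cases, a law of the iterated logarithm \cite{Kifer}. Estimates on the infinite time interval are available under mixing or uniform ergodicity conditions \cite{Geman}, \cite{LK}. Stabilization of linear systems and of the pendulum by random vibration is treated in \cite{KW}, \cite{Ovseyevich}.

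Much less is known about necessity. The closest results are those of Artstein \cite{Artstein} and of Liu and Sussmann \cite{LS} on continuous dependence, which start from convergence of the full state or from convergence for a whole class of systems. Bressan and Rampazzo \cite{BR} describe limits of systems that are quadratic in the input, given an $L^2$ bound on that input. We consider one fixed system, observe only configurations, and assume no bound on the input or on the velocity. Large terms could then cancel in the configuration, and the main task is to exclude this.

We prove the following.
\begin{enumerate}
\item For a definite system (Definition~\ref{def:definite}), three conditions on time averages of the input are necessary and sufficient for averaging. Necessity already follows if finitely many configuration trajectories, started at a test set, converge to any limit on an arbitrarily short interval (Theorem~\ref{thm:converse}). For one input, one trajectory is enough.
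\item Under these conditions, the configuration error is bounded by an explicit functional of the input, in which the quadratic terms are integrated twice rather than once (Theorem~\ref{thm:error}). For definite systems, the bound is attained up to a constant on short intervals when the frequencies $1/\eps$ and $2/\eps$ are considered together (Theorem~\ref{thm:converse}).
\item For ergodic inputs, finite variance replaces the boundedness, centering and semimartingale assumptions of \cite{SE}. If the variance is infinite and the system is definite, then some solution escapes in vanishing time. Every system that is not definite admits averaging for some input of infinite variance (Theorem~\ref{thm:ergodic}).
\item For stationary ergodic inputs of finite variance, the stability estimate holds for all times and without an offset, provided that the control vector fields vanish at the equilibrium (Theorem~\ref{thm:stability}). No mixing is needed.
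\end{enumerate}
Convergence under our three conditions is classical averaging in the manner of \cite{BM}, and we claim no novelty for it. The converse uses three ideas from elsewhere. Definiteness of symmetric products is a known obstruction to controllability \cite{HL}. Bounding a solution of a Riccati inequality by its interval of existence goes back at least to Hopf \cite{Hopf}. Limits of quadratic inputs are described by measures as in \cite{BR}. The step that makes these ideas applicable to every definite system is to couple the solutions at two frequencies into one system.

\section{Motivation: Averaging with Bounded Random Vibrations}\label{sec:2}
We use the setting of \cite{SE}. The configuration manifold $\Q$ is a topologically closed submanifold of $\R^N$ with an affine connection $\nabla$. The vector fields $Y_0,\ldots,Y_m$ and the linear bundle map $R\colon\TQ\to\TQ$ over the identity are smooth. For $w\in\R^m$, we write $Y(q)w:=\sum_{i=1}^m w^iY_i(q)$. Given $u\colon[0,\infty)\to\R^m$ and $u_\eps(t):=u(t/\eps)$, the system is
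\begin{equation}\label{eq:system}
\nabla_{\dot q}\dot q=Y_0(q)+R(q)\dot q+Y(q)\dot u_\eps,\qquad q(0)=q_0,\quad \dot q(0)=v_0 .
\end{equation}
The symmetric product is $\sym{Y_i}{Y_j}:=\nabla_{Y_i}Y_j+\nabla_{Y_j}Y_i$.

Let $u$ be a sample path of a continuous semimartingale $U$ with $U(0)=0$. Suppose that $U$ has values in a compact set and is ergodic with a zero-mean invariant measure $\mu$, and put $\Lambda:=\frac12\int ww^\top\mu(\mathrm dw)$. Theorem~2 of \cite{SE} says that, almost surely, $(q_\eps,\dot q_\eps-Y(q_\eps)u_\eps)$ converges to $(\bar q,\dot{\bar q})$ uniformly on compact intervals of existence of $\bar q$. Here $\bar q$ solves \eqref{eq:system} with the input term replaced by $-\sum_{i,j}\Lambda^{ij}\sym{Y_i}{Y_j}$.

That theorem also says that, near an exponentially stable equilibrium, an exponential estimate with an offset $\delta>0$ holds up to a time that tends to infinity as $\eps\to0$. This estimate has to be read jointly for configuration and velocity, since a solution that starts at the equilibrium configuration with nonzero velocity does move. It is then a consequence of convergence on every finite interval.

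\section{Affine Connection Systems with Continuous Inputs}\label{sec:3}
Let $\Sy$ be the real linear span of the vector fields $\sym{Y_i}{Y_j}$, $1\le i,j\le m$, with a fixed norm. Its dimension is at most $m(m+1)/2$. Let $E(q)\colon\Sy\to\mathsf T_q\Q$ be evaluation at $q$. For $w\in\R^m$, set
\[
Z(w):=-\nabla_{Yw}Yw=-\frac12\sum_{i,j=1}^m w^iw^j\sym{Y_i}{Y_j}\in\Sy .
\]
The fields $Z(w)$ span $\Sy$. Since $\nabla$ is tensorial in its lower argument,
\begin{equation}\label{eq:tensor}
Y(q)w=0\quad\Longrightarrow\quad E(q)Z(w)=0 .
\end{equation}

In a chart, and also in the coordinates of $\R^N$, we have $\nabla_{\dot q}\dot q=\ddot q+\Gamma(q)(\dot q,\dot q)$ with $\Gamma(q)$ symmetric and bilinear. When we work in $\R^N$, we extend $\Gamma$, $R$, $E$ and the $Y_i$ smoothly off $\Q$. Put $a(q,v):=Y_0(q)+R(q)v-\Gamma(q)(v,v)$. The change of variables $p=\dot q-Y(q)u_\eps$ from \cite{Bullo} turns \eqref{eq:system} into the equation
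\begin{subequations}\label{eq:ode}
\begin{align}
\dot q&=v:=p+Y(q)u_\eps,\label{eq:odea}\\
\dot p&=a(q,v)-\sum_{i=1}^m u_\eps^i\,DY_i(q)v\label{eq:odeb}\\
&=a(q,p)+b(q,p)u_\eps+E(q)Z(u_\eps)\label{eq:odec}
\end{align}
\end{subequations}
on $\TQ$, where $b(q,p)w:=R(q)Y(q)w-2\Gamma(q)(p,Y(q)w)-\sum_i w^iDY_i(q)p$.

For every continuous $u$, we define the solution $q_\eps$ of \eqref{eq:system} by \eqref{eq:ode} with $p(0)=v_0-Y(q_0)u(0)$. For semimartingale inputs, this agrees with the It\^o, Stratonovich and Sussmann solutions \cite[Theorem~1]{SE}. By \eqref{eq:odeb}, adding a constant to $u$ does not change $q_\eps$.

\begin{definition}\label{def:regular}
A continuous input $u$ is \emph{regular} if
\begin{equation}\label{eq:regular}
\limsup_{L\to\infty}\frac1L\int_0^L|u|^2\dd s<\infty
\end{equation}
and if the two limits
\[
\bar u:=\lim_{L\to\infty}\frac1L\int_0^L u\dd s\in\R^m,\qquad
\bar Z:=\lim_{L\to\infty}\frac1L\int_0^L Z(u-\bar u)\dd s\in\Sy
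\]
exist.
\end{definition}

The \emph{averaged system} associated with a pair $(\bar u,\bar Z)$ is
\begin{equation}\label{eq:averaged}
\nabla_{\dot{\bar q}}\dot{\bar q}=Y_0(\bar q)+R(\bar q)\dot{\bar q}+\bar Z(\bar q),\qquad
\bar q(0)=q_0,\quad\dot{\bar q}(0)=v_0-Y(q_0)(u(0)-\bar u).
\end{equation}
We write
\[
x_\eps:=\big(q_\eps,\dot q_\eps-Y(q_\eps)(u_\eps-\bar u)\big),\qquad \bar x:=(\bar q,\dot{\bar q}),\qquad g:=\big(u-\bar u,\,Z(u-\bar u)-\bar Z\big).
\]
Then $x_\eps(0)=\bar x(0)$, and \eqref{eq:ode} for the input $u-\bar u$ reads
\begin{equation}\label{eq:affine}
\dot x_\eps=f(x_\eps)+F(x_\eps)\,g(t/\eps).
\end{equation}
Here $f$ is the vector field of \eqref{eq:averaged} on $\TQ$, and $F(q,p)(w,S):=(Y(q)w,\,b(q,p)w+E(q)S)$.

\begin{definition}\label{def:definite}
System \eqref{eq:system} is \emph{definite} if $\sum_{i,j}A^{ij}\sym{Y_i}{Y_j}$ is not the zero vector field for any nonzero positive semidefinite matrix $A$. A \emph{test set} is a finite set $\{q^1,\ldots,q^k\}\subset\Q$ on which no nonzero element of $\Sy$ vanishes identically. A configuration $q$ is \emph{separating} if the map
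\[
J(q)\colon\R^m\times\Sy\to\mathsf T_q\Q,\qquad J(q)(w,S):=Y(q)w+E(q)S,
\]
is injective.
\end{definition}

\begin{remark}\label{rem:definite}
A test set with $k\le\dim\Sy$ always exists: add one point at a time, each of which lowers the dimension of the kernel of evaluation. The system is definite, for instance, if the fields $\sym{Y_i}{Y_j}$, $i\le j$, are linearly independent over $\R$. For $m=1$, definiteness means that $\nabla_{Y_1}Y_1$ is not identically zero, and any point where this field is nonzero forms a test set.

Definiteness says that $0$ is not in the compact convex hull of $\{Z(w):|w|=1\}$. It is therefore equivalent to the existence of a linear functional $\ell$ on $\Sy$ with
\begin{equation}\label{eq:ell}
\ell(Z(w))>0\quad\text{for all }w\ne0 .
\end{equation}
\end{remark}

\section{Averaging and Its Converse}\label{sec:4}
All statements in this section concern a single input path. The letters $c$ and $C$ denote positive constants that do not depend on $\eps$ or $t$.

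\subsection{Error Estimates}
We begin with the classical integration by parts.

\begin{proposition}\label{prop:classical}
Suppose that $\bar x$ exists on $[0,T]$. There are $\rho_0,C>0$ with the following property. If $G\colon[0,T]\to\R^m\times\Sy$ is of class $C^1$ and
\[
\rho:=\max_{[0,T]}|G|+\int_0^T|G|\,|\dot G|\dd t\le\rho_0,
\]
then the solution of $\dot x=f(x)+F(x)\dot G$, $x(0)=\bar x(0)$, exists on $[0,T]$ and satisfies $|x-\bar x|\le C\rho$.
\end{proposition}
\begin{proof}
As long as $|x-\bar x|\le1$, we have $|\dot x|\le C(1+|\dot G|)$. Hence
\[
\int_0^tF(x)\dot G\dd s=\big[F(x)G\big]_0^t-\int_0^t(DF(x)\dot x)G\dd s
\]
is bounded by $C\rho$. Gronwall's inequality gives $|x-\bar x|\le C\rho$, which is less than $1$ if $\rho_0$ is small.
\end{proof}

The configuration obeys a better estimate, because the quadratic terms enter only through the acceleration. For a regular input, define
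\begin{equation}\label{eq:Delta}
\Delta(L):=\max_{0\le s\le L}\left\{\frac1L\left|\int_0^s(u-\bar u)\dd r\right|+\frac1{L^2}\left|\int_0^s(s-r)\big(Z(u(r)-\bar u)-\bar Z\big)\dd r\right|\right\}.
\end{equation}

\begin{theorem}\label{thm:error}
Let $u$ be regular, and suppose that $\bar q$ exists on $[0,T]$. Then $x_\eps$ exists on $[0,T]$ for small $\eps$ and converges uniformly to $\bar x$. Moreover, for small $\eps$,
\begin{equation}\label{eq:upper}
\max_{[0,T]}|q_\eps-\bar q|\le C\,\Delta(T/\eps).
\end{equation}
If $\bar q(t)$ is separating for every $t\in[0,T]$, then also $\max_{[0,T]}|q_\eps-\bar q|\ge c\,\Delta(T/\eps)$ for small $\eps$.
\end{theorem}
\begin{proof}
We may assume that $\bar u=0$.

\emph{Convergence.} The function $G(t):=\eps\int_0^{t/\eps}g\dd s$ tends to zero uniformly on $[0,T]$, and $\int_0^T|\dot G|\dd t\le C$ by \eqref{eq:regular}. So Proposition~\ref{prop:classical} applies. In particular, for small $\eps$, the curve $x_\eps=(q,p)$ stays in a fixed compact set, and
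\begin{equation}\label{eq:BV}
\int_0^T\big(|u_\eps|^2+|\dot x_\eps|\big)\dd t\le C .
\end{equation}

\emph{A linear relation.} Put $\delta q:=q-\bar q$, $\delta p:=p-\dot{\bar q}$, and
\[
P(t):=\int_0^t\delta p\dd s,\qquad W(t):=\int_0^tu_\eps\dd s,\qquad K(t):=\int_0^t(t-s)\big(Z(u_\eps(s))-\bar Z\big)\dd s .
\]
The ratio of $\max_{[0,T]}(|W|+|K|)$ and $\Delta(T/\eps)$ is bounded above and below in terms of $T$. Let
\[
\Phi(t):=\max_{[0,t]}\big(|\delta q|+|P|+|W|+|K|\big),\qquad I(t):=\int_0^t(1+|u_\eps|)\,\Phi\dd s .
\]
We claim that
\begin{equation}\label{eq:linear}
|\delta q-P-Y(q)W|+|P-E(\bar q)K|\le C\,I\quad\text{on }[0,T].
\end{equation}
By \eqref{eq:odea}, $\delta q=P+Y(q)W-\int_0^t(DY(q)\dot q)W\dd s$. Since $|\dot q|\le C(1+|u_\eps|)$, this bounds the first term in \eqref{eq:linear}. By \eqref{eq:odec},
\[
\frac{\mathrm d}{\mathrm dt}\delta p=\big[a(q,p)-a(\bar q,p)\big]+\big[E(q)-E(\bar q)\big]Z(u_\eps)+H\dot P+b(q,p)\dot W+E(\bar q)\ddot K,
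\]
where $H:=R(\bar q)-\Gamma(\bar q)(p+\dot{\bar q},\,\cdot\,)$. We integrate this identity over $[0,t]$. The first two terms contribute $O(\Phi(t))$ by \eqref{eq:BV}. The matrices $H$ and $b(q,p)$ are bounded and have bounded variation, uniformly in $\eps$, again by \eqref{eq:BV}. After an integration by parts, the next two terms therefore also contribute $O(\Phi(t))$. Finally, $\mathcal E(t):=E(\bar q(t))$ is smooth and $K(0)=\dot K(0)=0$, so
\[
\int_0^t\mathcal E\ddot K\dd s=\frac{\mathrm d}{\mathrm dt}(\mathcal EK)-2\dot{\mathcal E}K+\int_0^t\ddot{\mathcal E}K\dd s .
\]
Thus $\delta p=\frac{\mathrm d}{\mathrm dt}(\mathcal EK)+O(\Phi)$. One more integration proves \eqref{eq:linear}.

\emph{The two bounds.} From \eqref{eq:linear} we get $\Phi\le C\max_{[0,T]}(|W|+|K|)+CI$. Since $\int_0^T(1+|u_\eps|)\dd t\le C$, Gronwall's inequality gives \eqref{eq:upper}. If $\bar q$ is separating on $[0,T]$, then compactness, the uniform convergence of $q$, and \eqref{eq:linear} give
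\[
|W|+|K|\le C\,|Y(q)W+E(\bar q)K|\le C|\delta q|+CI
\]
for small $\eps$. Also $|P|\le C|K|+CI$. Hence $\Phi\le C\max_{[0,T]}|\delta q|+CI$, and Gronwall's inequality gives the lower bound.
\end{proof}

\begin{example}
Let $m=1$, $Z(1)\neq0$, $0<\beta<1/2$, and $u(s)=(2+\cos s^\beta)^{1/2}\sin s$. Integration by parts shows that $\int_0^su\dd r=O(1)$ and
\[
\int_0^s(u^2-1)\dd r=\frac1{2\beta}\,s^{1-\beta}\sin s^\beta+O(s^{1-2\beta}).
\]
A further integration gives $\Delta(L)=O(L^{-2\beta})$. Proposition~\ref{prop:classical} bounds the error only by $O(\eps^\beta)$, whereas \eqref{eq:upper} gives $O(\eps^{2\beta})$ for the configuration.
\end{example}

\subsection{The Converse}
The next result shows that a solution cannot stay near its initial configuration if the input has too much energy. It is stated for $\eps=1$.

\begin{proposition}\label{prop:riccati}
Let $\xi$ be a covector at $q_0$ with $\xi(E(q_0)Z(w))>0$ for all $w\ne0$. Then $q_0$ has a neighborhood $O$ such that, for all $T,M>0$, there is a constant $C$ with the following property. Let $u$ be continuous, and let $(q,p)$ solve \eqref{eq:ode} on $[0,T]$ with $q([0,T])\subset O$ and $|p(0)|\le M$. Suppose that
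\[
\mathcal I:=\big\{t\in[T/2,T]:|\xi(Y(q_0)u(t))|\le M\big\}
\]
has Lebesgue measure at least $T/4$. Then
\[
\int_0^{T/2}|u|^2\dd t+\max_{[0,T/2]}|p|\le C .
\]
\end{proposition}
\begin{proof}
We work in a chart. Let $\alpha$ be a one-form for which $\alpha(Y_1),\ldots,\alpha(Y_m)$ are constant. Differentiating these constants and using \eqref{eq:odeb}, we find that the terms containing $u$ cancel in the derivative of $\alpha(p)$:
\begin{equation}\label{eq:form}
\frac{\mathrm d}{\mathrm dt}\,\alpha(p)=(\nabla_v\alpha)(v)+\alpha(Y_0+Rv).
\end{equation}

\emph{Choice of a one-form.} By \eqref{eq:tensor}, the vectors $Y_1(q_0),\ldots,Y_m(q_0)$ are linearly independent. Complete $Y_1,\ldots,Y_m$ to a local frame, with dual coframe $\alpha^1,\ldots,\alpha^n$. Let $\theta_0$ be the constant linear combination of the $\alpha^j$ with $\theta_0(q_0)=\xi$. For $j>m$, choose functions $h^j$ with $h^j(q_0)=0$ and $\mathrm dh^j(q_0)=\alpha^j(q_0)$. Set
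\[
\theta:=\theta_0+\kappa\sum_{j>m}h^j\alpha^j .
\]
Then $\theta(Y_i)=\theta_0(Y_i)=\xi(Y_i(q_0))$ is constant for $i\le m$. At $q_0$, we have
\[
(\nabla_v\theta)(v)=(\nabla_v\theta_0)(v)+\kappa\sum_{j>m}\alpha^j(v)^2 .
\]
The sum vanishes only for vectors $v=Y(q_0)w$. For these,
\[
(\nabla_v\theta_0)(v)=-\theta_0(\nabla_{Yw}Yw)=\xi(E(q_0)Z(w)),
\]
which is positive for $w\ne0$. So the quadratic form is positive definite for large $\kappa$. Fix such a $\kappa$, and fix a relatively compact neighborhood $O$ in the domain of the frame on which $(\nabla_v\theta)(v)\ge3c|v|^2$.

\emph{A Riccati inequality.} Let $y:=\theta(p)$. By \eqref{eq:form}, $\dot y\ge2c|v|^2-C$. Since $y=\theta(v)-\xi(Y(q_0)u)$, we have $|y|\le C|v|+M$ on $\mathcal I$. Hence there are $c_1,C_1>0$ such that $z(t):=y(t)+C_1t$ satisfies
\[
\dot z\ge c|v|^2+c_1\mathbf 1_{\mathcal I}\,y^2 .
\]
Suppose that $z(T/2)>2C_1T$. As $z$ is nondecreasing, $y\ge z/2$ on $[T/2,T]$. There $\frac{\mathrm d}{\mathrm dt}(-1/z)\ge c_1\mathbf 1_{\mathcal I}/4$, which gives $1/z(T/2)\ge c_1T/16$. In either case,
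\[
z(T/2)\le\max\{2C_1T,\,16/(c_1T)\}.
\]
It follows that $c\int_0^{T/2}|v|^2\dd t\le z(T/2)-z(0)\le C$. Now \eqref{eq:form} for $\alpha^1,\ldots,\alpha^n$ shows that $p$ is bounded on $[0,T/2]$. The bound for $u$ follows from $u^i=\alpha^i(v-p)$.
\end{proof}

The condition on $\mathcal I$ is automatic if $\xi$ annihilates the control vector fields. At a separating configuration of a definite system, such a covector exists. A given system need not have separating configurations; the pendulum has none. We create one by using two frequencies, which rescale the control vector fields and their symmetric products differently.

For a test set $\{q^1,\ldots,q^k\}$ and arbitrary velocities $v^l\in\mathsf T_{q^l}\Q$, let $q^l_\eps$ and $\bar q^{\,l}$ be the solutions of \eqref{eq:system} and \eqref{eq:averaged} with $(q_0,v_0)=(q^l,v^l)$. Define
\begin{equation}\label{eq:product}
\hat q_\eps(t):=\big(q^1_\eps(t),\ldots,q^k_\eps(t),\,q^1_{\eps/2}(t/2),\ldots,q^k_{\eps/2}(t/2)\big).
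\end{equation}

\begin{proposition}\label{prop:product}
Let \eqref{eq:system} be definite. Then $\hat q_\eps$ solves a definite system of the form \eqref{eq:system} on $\Q^{2k}$ with input $u_\eps$. This system does not depend on $\eps$, has the same regular inputs and, up to the choice of norm, the same function $\Delta$. Its initial configuration is separating.
\end{proposition}
\begin{proof}
If $(q,p)$ solves \eqref{eq:ode} with parameter $\eps/2$, then $(q(t/2),\frac12p(t/2))$ solves \eqref{eq:ode} with parameter $\eps$ and with $(Y_0,R,Y_i)$ replaced by $(Y_0/4,R/2,Y_i/2)$. We use these data on the last $k$ factors, the original data on the first $k$ factors, and the product connection. The map $S\mapsto(S,\ldots,S,S/4,\ldots,S/4)$ identifies $\Sy$ and $Z$ with their counterparts for the product system. This proves all assertions but the last.

Let $(w,S)$ be in the kernel of $J$ at the initial configuration. For each $l$,
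\[
Y(q^l)w+S(q^l)=0,\qquad \tfrac12Y(q^l)w+\tfrac14S(q^l)=0 .
\]
Thus $Y(q^l)w=S(q^l)=0$. By \eqref{eq:tensor}, both $S$ and $Z(w)$ vanish on the test set, so $S=Z(w)=0$. Definiteness gives $w=0$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:converse}
Let \eqref{eq:system} be definite, and fix a test set and initial velocities as above. For a continuous input $u$, the following are equivalent.
\begin{enumerate}
\item[(a)] The input $u$ is regular.
\item[(b)] For some $T>0$, the curves $q^1_\eps,\ldots,q^k_\eps$ exist on $[0,T]$ for small $\eps$ and converge uniformly as $\eps\to0$.
\end{enumerate}
In this case, Theorem~\ref{thm:error} applies to every initial condition. Moreover, put $e_T(\eps):=\max_l\max_{[0,T]}|q_\eps^l-\bar q^{\,l}|$. There is $T_0>0$ such that, for each $T\in(0,T_0]$, there are $c,C>0$ with
\begin{equation}\label{eq:twosided}
c\,\Delta(T/\eps)\le e_T(\eps)+e_{T/2}(\eps/2)\le C\,\Delta(T/\eps)
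\end{equation}
for all small $\eps$.
\end{theorem}
\begin{proof}
Assume (a). Then (b) follows from Theorem~\ref{thm:error}. The averaged trajectory of the product system consists of the curves $\bar q^{\,l}(t)$ and $\bar q^{\,l}(t/2)$. It starts at a separating configuration, and the set of these is open. So it is separating on some interval $[0,T_0]$, and Theorem~\ref{thm:error} for the product system gives \eqref{eq:twosided}.

Assume (b). We pass to the product system and drop the hats. Thus $q_\eps\to q$ uniformly on $[0,T]$, and $q_0=q(0)$ is separating. We write $p_\eps=\dot q_\eps-Y(q_\eps)u_\eps$ and note that $p_0:=p_\eps(0)$ does not depend on $\eps$.

\emph{Step 1: finite power.} Let $\ell$ be as in \eqref{eq:ell}. Since $J(q_0)$ is injective, there is a covector $\xi$ with $\xi Y(q_0)=0$ and $\xi E(q_0)=\ell$. Let $O$ be given by Proposition~\ref{prop:riccati}. We shrink $O$ so that it is relatively compact in a chart domain on which $J$ has a smooth left inverse $J^+$. We then shrink $T$ so that $q_\eps([0,T])\subset O$ for small $\eps$. With $T':=T/2$, Proposition~\ref{prop:riccati} gives
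\begin{equation}\label{eq:apriori}
\int_0^{T'}|u_\eps|^2\dd t+\max_{[0,T']}|p_\eps|\le C .
\end{equation}
This proves \eqref{eq:regular}.

\emph{Step 2: limit equation.} By \eqref{eq:apriori} and \eqref{eq:odec}, the $p_\eps$ have uniformly bounded variation on $[0,T']$. By weak compactness and Helly's theorem, every sequence $\eps\to0$ has a subsequence along which
\begin{itemize}
\item $u_\eps\to w$ weakly in $L^2(0,T')$,
\item $Z(u_\eps)\dd t\to\nu$ in the weak-$*$ sense of $\Sy$-valued measures on $[0,T']$,
\item $p_\eps\to p$ pointwise and boundedly.
\end{itemize}
From \eqref{eq:odea}, we get $\dot q=p+Y(q)w$ almost everywhere, so $q\in H^1$. Let $\varphi$ be a covector-valued $H^1$ function with $\varphi(T')=0$. Test \eqref{eq:odec} with $\varphi$. Since $b(q_\eps,p_\eps)$ converges in $L^2$ and $E(q_\eps)$ converges uniformly, we may pass to the limit:
\[
-\varphi(0)p_0-\int\dot\varphi\,p\dd t=\int\varphi\,\big[a(q,p)+b(q,p)w\big]\dd t+\int\varphi E(q)\dd\nu .
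\]
All integrals are over $[0,T']$. Put $\sigma:=\nu-Z(w)\dd t$. We substitute $p=\dot q-Y(q)w$ and use the equality of \eqref{eq:odeb} and \eqref{eq:odec} with $w$ in place of $u_\eps$. This gives
\begin{equation}\label{eq:weak}
\int\frac{\mathrm d}{\mathrm dt}\big(\varphi Y(q)\big)\,w\dd t-\int\varphi E(q)\dd\sigma=\varphi(0)p_0+\int\big[\dot\varphi\,\dot q+\varphi\,a(q,\dot q)\big]\dd t .
\end{equation}

\emph{Step 3: uniqueness of the limit.} The right-hand side of \eqref{eq:weak} depends only on $\varphi$ and $q$. Let $\psi_1$ and $\psi_2$ be $C^1$ functions with values in $(\R^m)^*$ and $\Sy^*$ that vanish at $T'$. Take $\varphi:=(\psi_1,\psi_2)J^+(q)$, which is in $H^1$. Then $\varphi Y(q)=\psi_1$ and $\varphi E(q)=\psi_2$. Hence
\[
\int\dot\psi_1w\dd t-\int\psi_2\dd\sigma
\]
does not depend on the subsequence. This determines $w$ and the restriction of $\sigma$ to $[0,T')$, and therefore also that of $\nu$. Consequently, as $\eps\to0$ without restriction, $u_\eps\to w$ weakly and $Z(u_\eps)\dd t\to\nu$ vaguely on $[0,T')$.

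\emph{Step 4: time averages.} The integral $\int_0^{T'}u_\eps\dd t=\eps\int_0^{T'/\eps}u\dd s$ converges, so $\bar u$ exists. Choose $t\in(0,T')$ that is not an atom of the positive measure $\ell(\nu)$. By \eqref{eq:ell}, $|Z(\cdot)|\le C\,\ell(Z(\cdot))$, and therefore
\[
\limsup_{\eps\to0}\int_t^{t+\eta}|Z(u_\eps)|\dd s\le C\,\ell(\nu)([t,t+\eta])\longrightarrow0\qquad(\eta\to0).
\]
It follows that $\int_0^tZ(u_\eps)\dd s$ converges, so $Z(u)$ has a time average. As $Z(u-\bar u)-Z(u)$ is affine in $u$, the limit $\bar Z$ exists too.
\end{proof}

\section{Averaging with Ergodic Vibrations}\label{sec:5}
\subsection{Finite and Infinite Variance}
Now let $u$ be a sample path of a continuous $\R^m$-valued process $U$. Of the hypotheses in \cite{SE}, we keep only the following one.

\begin{assumption}[ergodicity]\label{ass:ergodic}
There is a probability measure $\mu$ on $\R^m$ such that, for every continuous $\mu$-integrable function $h$,
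\[
\lim_{L\to\infty}\frac1L\int_0^Lh(U(s))\dd s=\int h\dd\mu\qquad\text{almost surely.}
\]
\end{assumption}

We say that $U$ has \emph{finite variance} if $\int|w|^2\mu(\mathrm dw)<\infty$, and \emph{infinite variance} otherwise.

\begin{theorem}\label{thm:ergodic}
\leavevmode
\begin{enumerate}
\item[(a)] Let $U$ satisfy Assumption~\ref{ass:ergodic} and have finite variance. Then almost every path is regular, with
\[
\bar u=\int w\,\mu(\mathrm dw),\qquad \bar Z=-\sum_{i,j}\Lambda^{ij}\sym{Y_i}{Y_j},\qquad\Lambda=\frac12\int(w-\bar u)(w-\bar u)^\top\mu(\mathrm dw).
\]
So Theorem~\ref{thm:error} holds almost surely, for all initial conditions at once.
\item[(b)] Let \eqref{eq:system} be definite, and fix a test set. There is $r>0$ with the following property. If $U$ satisfies Assumption~\ref{ass:ergodic} and has infinite variance, then, almost surely and for all initial velocities, the first time at which one of the solutions $q^l_\eps$ explodes or satisfies $|q^l_\eps-q^l|\ge r$ tends to $0$ as $\eps\to0$.
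\item[(c)] Let \eqref{eq:system} not be definite. Then there is a stationary ergodic process $U$ with smooth paths, zero mean and infinite variance such that, with $\bar u=0$ and $\bar Z=0$, almost surely $\max_{[0,T]}|x_\eps-\bar x|=O(\eps)$ whenever $\bar x$ exists on $[0,T]$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{(a)} Apply Assumption~\ref{ass:ergodic} to the functions $w^i$ and $w^iw^j$.

\emph{(b)} The curve $(q^1_\eps,\ldots,q^k_\eps)$ solves the $k$-fold product of \eqref{eq:system}, which starts at $q_0:=(q^1,\ldots,q^k)$. Evaluation at $q_0$ is injective on $\Sy$. So there is a covector $\xi$ with $\xi E(q_0)=\ell$, where $\ell$ satisfies \eqref{eq:ell}. Choose $r$ so that the product of the balls of radius $r$ about the $q^l$ lies in the neighborhood $O$ from Proposition~\ref{prop:riccati}.

Choose a continuous function $0\le h\le1$ with compact support and $\int h\dd\mu>1/2$. Almost surely, for every $T>0$,
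\[
\lim_{\eps\to0}\int_{T/2}^Th(u_\eps)\dd t>\frac T4,\qquad\lim_{\eps\to0}\int_0^{T/2}|u_\eps|^2\dd t=\infty .
\]
The second limit follows by applying Assumption~\ref{ass:ergodic} to $\min\{|w|^2,j\}$, $j\in\mathbb N$. Take $M\ge|p(0)|$ so large that $|\xi(Y(q_0)w)|\le M$ on the support of $h$. For small $\eps$, the input $u_\eps$ satisfies the condition on $\mathcal I$ in Proposition~\ref{prop:riccati} but violates its conclusion. Thus the solution cannot exist and remain in $O$ throughout $[0,T]$.

\emph{(c)} There is a nonzero matrix $A=\sum_{i=1}^mc_ic_i^\top$ with $\sum_iZ(c_i)=0$. Take smooth functions $\chi_i$ with disjoint compact supports in $(0,1)$ such that $\int\chi_i=0$ and $\int\chi_i^2=1$. Extend $h:=\sum_i\chi_ic_i$ with period $1$. Then $h$ and $Z(h)$ both have mean zero.

Let $n_0,n_1,\ldots$ be independent, identically distributed positive integers with $\Ex n_0<\infty$ and $\Ex n_0^2=\infty$. Let $\vartheta$ be uniform on $[0,1)$ and independent of them. Define
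\[
V(s):=n_j\,h(n_j^4s)\quad\text{for }j\le s<j+1,\qquad U(s):=V(s+\vartheta).
\]
The process $U$ is a factor of the suspension of a Bernoulli shift, so it is stationary and ergodic. It has smooth paths and zero mean, and $\Ex|U(0)|^2=\Ex n_0^2\cdot\operatorname{tr}A=\infty$.

The function $G_V(s):=\int_0^s(V,Z(V))\dd r$ vanishes at the integers. On $[j,j+1]$, it satisfies $|G_V|\le Cn_j^{-2}$ and $|\dot G_V|\le Cn_j^2$. For $G(t):=\eps\,G_V(t/\eps+\vartheta)$, we thus have $\dot G(t)=g(t/\eps)$ and $|G|+|G|\,|\dot G|\le C\eps$. Proposition~\ref{prop:classical} completes the proof.
\end{proof}

Part (a) contains \cite[Theorem~2]{SE}, read as explained in Section~\ref{sec:2}. Part (b) excludes convergence along any sequence $\eps\to0$, even in law.

\begin{example}\label{ex:sine}
Let $U^i=\sin B^i$, where $B$ is Brownian motion in $\R^m$, as in \cite[Example~2]{SE}. Each component of $g$ is a trigonometric polynomial in $B$ without constant term. By It\^o's formula, its integral over $[0,s]$ is a bounded term plus a martingale with quadratic variation $O(s)$. For $\sin B^1$, this quadratic variation is $4\int_0^s\cos^2B^1\dd r\sim2s$. By the law of the iterated logarithm, $\Delta(L)\,(L/\log\log L)^{1/2}$ has a finite and positive upper limit. For a definite system and $T\le T_0$, estimate \eqref{eq:twosided} gives
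\[
0<\limsup_{\eps\to0}\frac{e_T(\eps)}{\sqrt{\eps\log\log(1/\eps)}}<\infty\qquad\text{almost surely.}
\]
This is the order known for mixing inputs from \cite{Kifer}.
\end{example}

\subsection{The Infinite Time Interval}
To pass to all times, we need averages over sliding windows.

\begin{assumption}[stationarity]\label{ass:stationary}
Possibly on a larger probability space, $U$ coincides from an almost surely finite time on with a continuous stationary ergodic process $U^\circ$ that satisfies $\Ex|U^\circ(0)|^2<\infty$.
\end{assumption}

By Birkhoff's theorem, this implies Assumption~\ref{ass:ergodic} with finite variance. It holds in Example~\ref{ex:sine}, because Brownian motion on the circle can be coupled with its stationary version.

\begin{proposition}\label{prop:window}
Let Assumption~\ref{ass:stationary} hold, and let $\eta>0$. There are $\eps_1>0$ and an almost surely finite $D>0$ such that
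\[
\left|\int_0^\tau H(s)g(s)\dd s\right|\le\eta\tau+D
\]
for every $\tau\ge0$ and every $C^1$ map $H\colon[0,\tau]\to(\R^m\times\Sy)^*$ with $|H|\le1$ and $|\dot H|\le\eps_1(1+|g|)$.
\end{proposition}
\begin{proof}
Extend $H$ by a constant beyond $\tau$. For $L>0$, put
\[
\omega(s):=\frac1L\int_s^{s+L}(1+|g|)\dd r,\qquad\zeta(s):=\frac1L\left|\int_s^{s+L}g\dd r\right|+\omega(s)\min\{2,\eps_1L\,\omega(s)\}.
\]
On $[s,s+L]$, we have $|H-H(s)|\le\min\{2,\eps_1L\,\omega(s)\}$. Hence $\frac1L|\int_s^{s+L}Hg\dd r|\le\zeta(s)$. Integration over $s\in[0,\tau]$ gives
\begin{equation}\label{eq:window}
\left|\int_0^\tau Hg\dd s\right|\le\int_0^\tau\zeta\dd s+\int_0^L|g|\dd s+\int_\tau^{\tau+L}|g|\dd s .
\end{equation}
Let $g^\circ$ and $\zeta^\circ$ be formed with $U^\circ$ in place of $U$. The process $g^\circ$ is integrable and centered. By the ergodic theorem in $L^1$, we can fix $L$ so that the first term of $\zeta^\circ(0)$ has expectation less than $\eta/4$. By dominated convergence, we can then fix $\eps_1$ so that $\Ex\zeta^\circ(0)<\eta/2$. Birkhoff's theorem shows that, almost surely, the right-hand side of \eqref{eq:window} divided by $\tau$ tends to $\Ex\zeta^\circ(0)$. That side is continuous in $\tau$ and does not involve $H$, which proves the claim.
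\end{proof}

\begin{theorem}\label{thm:stability}
Let Assumption~\ref{ass:stationary} hold. Let $x_*=(q_*,0)$ be an equilibrium of the averaged system at which all eigenvalues of the linearization have real part less than $-\gamma<0$.
\begin{enumerate}
\item[(a)] Suppose that $Y_1(q_*)=\cdots=Y_m(q_*)=0$. Then there are constants $r,c>0$ and an almost surely positive $\eps_0$ such that
\begin{equation}\label{eq:stable}
|x_\eps(t)-x_*|\le c\,\mathrm e^{-\gamma t}\,|x_\eps(0)-x_*|\qquad\text{for all }t\ge0,
\end{equation}
whenever $\eps\le\eps_0$ and $|x_\eps(0)-x_*|\le r$. For such initial conditions, $\sup_{t\ge0}|x_\eps-\bar x|\to0$ almost surely.
\item[(b)] Suppose that $Y(q_*)(w-\bar u)\ne0$ for some $w\in\R^m$, and that the path $u$ remains in each neighborhood of $w$ during arbitrarily long intervals. Then there is $\delta>0$ such that, for every $\eps>0$, no solution satisfies $|x_\eps(t)-x_*|\le\delta$ for all $t\ge0$.
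\end{enumerate}
\end{theorem}
\begin{proof}
\emph{(a)} We use a chart of $\TQ$ centered at $x_*$. The assumption gives $b(q_*,0)=0$ and, by \eqref{eq:tensor}, $E(q_*)=0$. Thus $f(0)=0$ and $F(0)=0$. There are $\gamma'>\gamma$, an inner product with norm $\|\cdot\|$, and $\rho>0$ such that $\langle x,f(x)\rangle\le-\gamma'\|x\|^2$ for $\|x\|\le\rho$.

The origin solves \eqref{eq:affine}, so any other solution $x$ never vanishes. While $\|x\|\le\rho$,
\[
\frac{\mathrm d}{\mathrm dt}\log\|x\|\le-\gamma'+h(x)\,g(t/\eps),\qquad h(x):=\frac{\langle x,F(x)\,\cdot\,\rangle}{\|x\|^2}.
\]
Since $f(0)=0$ and $F(0)=0$, we have
\[
|h(x)|\le C,\qquad|Dh(x)|\le C/\|x\|,\qquad\|\dot x\|\le C\|x\|\,(1+|g(t/\eps)|).
\]
So there is a deterministic $C_1$ for which $H(s):=h(x(\eps s))/C_1$ satisfies $|H|\le1$ and $|\dot H|\le\eps(1+|g|)$. Apply Proposition~\ref{prop:window} with $\eta:=(\gamma'-\gamma)/C_1$ and $\tau:=t/\eps$. For $\eps\le\eps_0:=\min\{\eps_1,\log2/(C_1D)\}$, we obtain
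\[
\log\frac{\|x(t)\|}{\|x(0)\|}\le-\gamma't+C_1\eps\Big(\frac{\eta t}\eps+D\Big)\le-\gamma t+\log2 .
\]
If $\|x(0)\|<\rho/2$, the solution therefore never reaches $\|x\|=\rho$, and \eqref{eq:stable} follows. The averaged solution obeys the same bound. Together with convergence on finite intervals, this gives the last assertion.

\emph{(b)} Put $e:=Y(q_*)(w-\bar u)$. If $|x_\eps-x_*|\le\delta$ and $|u_\eps-w|\le\delta$, then $\dot q_\eps=e+O(\delta)$. For small $\delta$, this implies $e^\top\dot q_\eps\ge|e|^2/2$. On a long enough interval, this is incompatible with $|q_\eps-q_*|\le\delta$.
\end{proof}

\begin{remark}
In Example~\ref{ex:sine}, the stationary process stays near any given $w\in[-1,1]^m$ for any given duration with positive probability. By ergodicity, almost every path does so for arbitrarily long times. For this input, the condition $Y_1(q_*)=\cdots=Y_m(q_*)=0$ is therefore necessary and sufficient for averaging on $[0,\infty)$ near $x_*$.
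\end{remark}

\section{Example: The Kapitza Pendulum with Heavy-Tailed Vibrations}\label{sec:6}
Let $q$ be the angle of a pendulum measured from the upright position, and let $-U_\eps$ be the normalized downward velocity of its pivot. With damping $d>0$ and gravity parameter $\lambda>0$, the equation of motion is
\[
\ddot q=-d\,\dot q+\lambda\sin q+\sin q\;\dot U_\eps .
\]
Here $Z(w)=-w^2\sin q\cos q\;\partial_q$. The system is definite, and every angle $q_0$ with $\sin2q_0\ne0$ forms a test set. By Theorem~\ref{thm:converse}, the single trajectory from $q_0$ converges uniformly on some interval if and only if the input and its square have time averages.

As input, take the stationary solution of
\[
\mathrm dU=-\kappa\,U\dd s+\sqrt{1+U^2}\dd B,\qquad\kappa>0 .
\]
This diffusion is ergodic, with invariant density proportional to $(1+w^2)^{-1-\kappa}$. It is unbounded for every $\kappa$, and it has no fourth moment for $\kappa\le3/2$. Its variance is $1/(2\kappa-1)$ for $\kappa>1/2$ and is infinite otherwise.

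If $\kappa>1/2$, then Theorem~\ref{thm:ergodic}(a) gives almost sure convergence to
\[
\ddot{\bar q}=-d\,\dot{\bar q}+\lambda\sin\bar q-\frac{\sin\bar q\cos\bar q}{2\kappa-1}.
\]
If also $\lambda(2\kappa-1)<1$, then Theorem~\ref{thm:stability}(a) shows that, almost surely, the upright position of the nonlinear random system is locally exponentially stable for all small $\eps$. If $\kappa\le1/2$, then Theorem~\ref{thm:ergodic}(b) shows that the pendulum leaves a fixed neighborhood of $q_0$ within a time that tends to zero. No limiting motion exists in this case.

\section{Conclusions}\label{sec:7}
For definite affine connection systems, we have characterized the continuous inputs for which the configurations have a high-frequency limit. Every such limit is a motion of a symmetric product system, and on short intervals the error at two frequencies is determined up to constants by the functional $\Delta$. For ergodic inputs, the criterion is finite variance. Systems that are not definite admit averaging for some inputs of infinite variance, and we have not characterized all inputs that they average.

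\end{document}
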